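# Scalar Chernoff Bounds for Markov Chains Imply Matrix Chernoff Bounds, with an Application to Co-occurrence Matrices

Claude

*Autonomous unpublished manuscript*

## Abstract

We prove that if a finite irreducible Markov chain satisfies a Chernoff bound for all bounded scalar functions of its state, then it satisfies the same bound for Hermitian matrix-valued functions, up to the usual dimension factor and a universal constant in the exponent. Both bounds are equivalent to the hitting property, which says that a stationary walk is exponentially unlikely to stay in a set of measure at most one half. They are also equivalent to a spectral gap in a reweighted inner product. This determines the optimal exponent of every chain, reversible or not, up to a universal factor. The transfer from scalars to matrices also holds for time-dependent functions.

As an application, we bound the convergence rate of co-occurrence matrices through their sliding-window chain, which may have no spectral gap. We also show that the transfer fails for the observations of a hidden Markov model.

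## 1 Introduction

The Chernoff bound has been extended to samples drawn along a Markov chain [4, 8], and then to matrix-valued functions of such samples [6, 14, 18]. The matrix results assume a spectral gap and rework a scalar proof in a larger space. Qiu, Wang, Liao, Peng and Tang [18] do this for general regular chains. They use the inner product given by the stationary distribution $\pi$, and obtain an exponent proportional to $1-\lambda$, where $\lambda$ is the spectral expansion.

Their own application exposes a limitation. Co-occurrence statistics are sums along a sliding-window chain, and they show that this chain can have $\lambda=1$ although its sums concentrate well. This suggests a question. *Does every scalar Chernoff bound for a Markov chain lift to matrices, whatever the reason for which it holds? Is there always an inner product that proves it?*

In this work, we answer both parts affirmatively. Let $(v_j)$ be a walk on an irreducible chain $P$ with state space $[n]$. Call $f:[n]\to\mathbb C^{d\times d}$ *admissible* if each $f(x)$ is Hermitian, $\|f(x)\|_2\le1$, and $\sum_x\pi_xf(x)=0$. We compare four parameters.

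- The *matrix Chernoff time* $t_{\rm mat}$ is the least $t\ge1$ such that, for all $d,k\ge1$, all $\epsilon\in(0,1]$ and all admissible $f$,
$$\mathbb P_\pi\Big[\lambda_{\max}\Big(\frac1k\sum_{j=1}^kf(v_j)\Big)\ge\epsilon\Big]\le2d\,e^{-\epsilon^2k/t}.\tag{1}$$
- The *scalar Chernoff time* $t_{\rm sc}$ is defined in the same way with $d=1$.
- The *escape time* is $h=1/(1-\beta)$, where
$$\beta=\sup\big\{\mathbb P_\pi[v_1,\dots,v_k\in B]^{1/k}:\ k\ge1,\ \pi(B)\le\tfrac12\big\}.$$
- A *weight* is a measure $\mu\ge\pi$ on $[n]$ of total mass at most $2$. The *reweighted relaxation time* is the least $r\ge1$ such that some weight satisfies
$$\|g-\pi g\|_{L^2(\mu)}\le r\,\|(I-P)g\|_{L^2(\mu)}\quad\text{for all }g:[n]\to\mathbb R.\tag{2}$$

**Theorem 1 (Equivalence of Scalar and Matrix Chernoff Bounds).** *Every finite irreducible Markov chain satisfies*
$$h/3\le t_{\rm sc}\le t_{\rm mat}\le800\,r,\qquad r\le430\,h.$$

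Thus $1-\lambda$ can be replaced by $1-\beta$ in the Markov chain matrix Chernoff bound, and on no chain can the result be improved by more than a universal factor in the exponent. For fixed $r$, condition (2) is a linear matrix inequality in $\mu$. So semidefinite programming determines all four parameters up to a constant factor.

Time-dependent functions can require a much larger constant (Section 5), but the scalar bound again implies the matrix bound.

**Theorem 2 (Time-Dependent Functions).** *Let $P$ be regular and $s\ge1$. Suppose that*
$$\mathbb P_\pi\Big[\sum_{j=1}^kf_j(v_j)\ge\epsilon k\Big]\le2e^{-\epsilon^2k/s}$$
*for all $k$, all $\epsilon\in(0,1]$ and all admissible scalar functions $f_1,\dots,f_k$. Then for all mean-zero Hermitian-valued $f_j:[n]\to\mathbb C^{d\times d}$ with $\|f_j(x)\|_2\le b_j$, and all $y>0$,*
$$\mathbb P_\pi\Big[\lambda_{\max}\Big(\sum_{j=1}^kf_j(v_j)\Big)\ge y\Big]\le d\exp\Big(-\frac{c\,y^2}{s\sum_jb_j^2}\Big).$$

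Here and below, $c>0$ denotes a universal constant. The main difficulty is that a scalar Chernoff bound gives no quantitative gap in $L^2(\pi)$. Our strategy is to build a polytope of nearly stationary measures, and to select a suitable inner product from it by Grothendieck's inequality.

### 1.1 Applications to Co-occurrence Matrices and Hidden Markov Models

Fix a window size $T\ge1$ and step weights with $\sum_{\ell=1}^T|\alpha_\ell|=1$. The windows $X_i=(v_i,\dots,v_{i+T})$ form an irreducible chain $Q$ on the $T$-step walks of $P$. The co-occurrence matrix of $(v_1,\dots,v_L)$ is
$$\mathbf C=\frac1{L-T}\sum_{i=1}^{L-T}\Gamma(X_i),\qquad\Gamma(u_0,\dots,u_T)=\sum_{\ell=1}^T\frac{\alpha_\ell}2\big(e_{u_0}e_{u_\ell}^\top+e_{u_\ell}e_{u_0}^\top\big).$$
Its asymptotic expectation $\mathbb{AE}[\mathbf C]$ is the stationary mean of $\Gamma$.

**Theorem 3 (Sliding Windows).** *We have $h(P)\le h(Q)=O(h(P)+T)$. Hence every admissible function of the windows obeys (1) with $t=O(h(P)+T)$. Moreover, if $v_1$ has distribution $\phi$, then*
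$$\mathbb P\big[\|\mathbf C-\mathbb{AE}[\mathbf C]\|_F\ge\epsilon\big]\le4\|\phi\|_\pi\exp\Big(-\frac{c\,\epsilon^2(L-T)}{h(P)+T}\Big).$$

The bound in [18] is for the $2$-norm. It has the mixing time $\tau$ in place of $h$, and an extra prefactor $(\tau+T)n^2$. That prefactor can also be removed with the bounded-differences inequality of [16]. The main gain here is the parameter: always $h=O(\tau)$, and $h$ can be far smaller.

The co-occurrence analysis in [18] extends to hidden Markov models. The transfer principle does not, if the scalar bound is assumed only for functions of the observations.

**Theorem 4 (Failure for Hidden Markov Models).** *For every large $d$ divisible by $4$, there is a stationary hidden Markov model, with a regular hidden chain and observations $y_1,y_2,\dots$, such that:*

1. *For all $k$, all $\epsilon\in(0,1]$ and all mean-zero $f_j$ with values in $[-1,1]$, we have $\mathbb P[\sum_{j\le k}f_j(y_j)\ge\epsilon k]\le e^{-\epsilon^2k/6}$.*
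2. *For some mean-zero symmetric $d\times d$ function $F$ with $\|F\|_2\le1$, and $m=\lfloor c\sqrt d\rfloor$, we have $\mathbb P[\lambda_{\max}(\frac1m\sum_{j\le m}F(y_j))\ge\frac12]\ge\frac14$.*

For a Markov chain, property 1 would make $O(\log d)$ samples sufficient.

**Previous work.** The matrix bounds of [6, 18] were extended to time-dependent functions and general state spaces by Neeman, Shi and Ward [14]. Song obtained sharp constants in 2026, as described by Kachaiev [13], who gives a short proof. These results are stated in terms of $\lambda$. Theorems 1 and 2 contain their Hoeffding-type bounds for finite chains, though with worse numerical constants. Zanetti [19] treats time-inhomogeneous chains, which we do not.

For scalar functions of non-reversible chains, known sufficient parameters include the mixing time [4], the pseudo-spectral gap [16], and Chatterjee's relaxation time [2]. The last is the best constant in (2) when $\mu=\pi$. Huang and Li [11] derive scalar Bernstein bounds from it, and Appendix B.2 is a reweighted matrix counterpart of that implication.

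The hitting property originates with Ajtai, Komlós and Szemerédi [1]. For reversible processes, it is known that the spectral gap is equivalent to Hoeffding-type concentration [9]. Hermon [10] characterizes the reversible relaxation time by stationary expected hitting times of large sets, and also studies these expectations without reversibility. Dedecker and Gouëzel [5] prove a qualitative equivalence between geometric ergodicity and bounded-differences concentration. We know of no earlier proof that $t_{\rm mat}=O(t_{\rm sc})$, or that $t_{\rm sc}=O(h)$, for general chains.

Lemma 3 uses the change-of-density method from Banach space theory, in particular the iteration of Johnson and Jones [12]. Theorem 4 is built from the hidden matching theorem of Gavinsky, Kempe, Kerenidis, Raz and de Wolf [7], which gives an extractor that fails against quantum storage. A general correspondence between matrix samplers and quantum-proof extractors is studied by Cheng and Wu [3].

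**Organization.** Section 2 fixes notation. Section 3 constructs the inner product, and Section 4 treats co-occurrence matrices. Section 5 gives examples, and Section 6 lists open questions. The remaining proofs are in the supplementary material.

## 2 Preliminaries

A chain is *regular* if it is irreducible and aperiodic. Measures are nonnegative row vectors, functions are column vectors, and inequalities between them are entrywise. For a measure $\rho$, put
$$|\rho|=\sum_x\rho_x,\qquad\|\rho\|_\pi^2=\sum_x\frac{\rho_x^2}{\pi_x},\qquad\|g\|_{L^2(\rho)}^2=\sum_x\rho_x|g(x)|^2.$$
For matrix-valued $g$, the symbol $|g(x)|$ means the Frobenius norm. Inequality (2) extends to such $g$ entry by entry.

In the proofs, walks start at time $0$, and $\mathbb P_\rho=\sum_x\rho_x\mathbb P_x$. A stopping time may use extra randomness that is independent of the walk. By Cauchy–Schwarz, every event $\mathcal A$ satisfies
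$$\mathbb P_\rho[\mathcal A]\le\|\rho\|_\pi\,\mathbb P_\pi[\mathcal A]^{1/2}.\tag{3}$$
This extends Theorems 1 and 2 to arbitrary starting distributions. Irreducibility gives $\beta<1$. We often use $(1-e^{-x})^{-1}\le1+1/x$ for $x>0$.

Write $\kappa=\arctan1=0.785\ldots$. We need two known inequalities.

**Grothendieck's inequality, semidefinite case [15, 17].** If $A$ is real and positive semidefinite, and the $x_i$ are vectors of length at most $1$ in a real Euclidean space, then
$$\sum_{i,j}A_{ij}\langle x_i,x_j\rangle\le2\kappa\max_{\delta_i=\pm1}\sum_{i,j}A_{ij}\delta_i\delta_j.\tag{4}$$

**Multi-matrix Golden–Thompson inequality [6, Theorem 1.5].** For each $k$ there is a probability measure $\xi$ on the unit circle such that all Hermitian $Y_1,\dots,Y_k$ satisfy
$$\kappa\log\operatorname{Tr}\exp\Big(\sum_jY_j\Big)\le\int\log\Big\|\prod_{j=1}^ke^{\zeta Y_j/2}\Big\|_F^2\,d\xi(\zeta).$$
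By Jensen's inequality, it follows that
$$\exp\Big(\kappa\lambda_{\max}\Big(\sum_jY_j\Big)\Big)\le\int\Big\|\prod_{j=1}^ke^{\zeta Y_j/2}\Big\|_F^2\,d\xi(\zeta).\tag{5}$$

## 3 From Scalar to Matrix Chernoff Bounds

This section proves Theorem 1, except for the inequality $t_{\rm mat}\le800r$. That inequality is a perturbation argument in $L^2(\mu)$, given in Appendix B.2. The inequality $t_{\rm sc}\le t_{\rm mat}$ is trivial.

To see that $h\le3t_{\rm sc}$, let $\pi(B)\le1/2$ and $p=\mathbb P_\pi[v_1,\dots,v_k\in B]$. The function $(1_B-\pi(B))/(1-\pi(B))$ is admissible, so $p\le2e^{-k/t_{\rm sc}}$. Also $p\le1/2$, and hence $p^2\le e^{-k/t_{\rm sc}}$. Thus $\beta\le e^{-1/(2t_{\rm sc})}$ and $h\le1+2t_{\rm sc}\le3t_{\rm sc}$.

The main step is $r\le430h$. We first show that a nearly stationary measure cannot concentrate on a set of small stationary mass.

**Lemma 1 (Nearly Stationary Measures).** *If $(1-\frac1{4h})\rho\le\rho P$, then $\|\rho\|_\pi\le\sqrt8\,|\rho|$.*

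*Proof.* Put $b=1/(4h)$ and $w=\rho/\pi$. Let $P^*_{xy}=\pi_yP_{yx}/\pi_x$ be the reversed chain. The hypothesis says that $(1-b)w\le P^*w$, so $(1-b)^{-t}w(v_t)$ is a submartingale for the reversed walk.

The set $B=\{w>2|\rho|\}$ has $\pi(B)\le1/2$. Let $S\ge0$ be the first time that the reversed walk is outside $B$. Reversing a stationary path does not change whether it stays in $B$, so $\mathbb P^*_\pi[S\ge k]\le\beta^k$, where $\beta=1-4b$.

Apply optional stopping at $\min(S,k)$ and let $k\to\infty$. The contribution of $\{S>k\}$ vanishes because $\beta<1-b$. We obtain
$$w(x)\le2|\rho|\,\mathbb E^*_x(1-b)^{-S}.$$
By Jensen's inequality and comparison with a geometric variable,
$$\|\rho\|_\pi^2=\sum_x\pi_xw(x)^2\le4|\rho|^2\,\mathbb E^*_\pi(1-2b)^{-S}\le4|\rho|^2\frac{1-\beta}{1-\beta/(1-2b)}\le8|\rho|^2.\qquad\square$$

Fix $H\ge h$ and put $a=1/(60H)$. Let $\mathcal M$ be the set of measures $\nu$ with $|\nu|\le1$ for which there is a measure $\omega$ with $|\omega|\le1$ and
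$$(1-a)(\nu+\omega)\le(\nu+\omega)P+2a\,\omega.\tag{6}$$
The auxiliary measure $\omega$ supplies the slack that makes $\mathcal M$ closed under the operation in Lemma 2.

The set $\mathcal M$ is compact and convex, and it contains $\pi$. Lemma 1 applies to $\nu+\omega$, because $3a\le1/(4h)$. Therefore $\|\nu\|_\pi\le6$ for every $\nu\in\mathcal M$. Define
$$\|g\|_{\mathcal M}=\max_{\nu\in\mathcal M}\|g\|_{L^2(\nu)}.$$
This norm is monotone in $|g|$, dominates the $L^2(\pi)$ norm, and has $\|1\|_{\mathcal M}=1$. In particular,
$$\|g-\pi g\|_{\mathcal M}\le2\|g\|_{\mathcal M}.\tag{7}$$

**Lemma 2 (Green Operators).** *Let $S$ be a stopping time with $\mathbb P_\pi[S>t]\le4e^{-t/H}$ for all $t\ge0$. For $w\ge0$, put $G_Sw(x)=\mathbb E_x\sum_{t<S}w(v_t)$. Then $\|G_Sw\|_{\mathcal M}\le60H\|w\|_{\mathcal M}$.*

*Proof.* Let $\nu\in\mathcal M$, with $\omega$ as in (6). By (3),
$$\mathbb P_\nu[S>t]\le12e^{-t/(2H)}.\tag{8}$$
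Define
$$\nu_t(y)=\mathbb P_\nu[v_t=y,\ S>t],\qquad\nu'=a\sum_{t\ge0}(1-a)^{-t}\nu_t,\qquad\omega'=\frac{\nu+\omega}2.$$
We claim that $\nu'\in\mathcal M$. Clearly $|\omega'|\le1$. Since $(1-a)^{-1}\le e^{1/(4H)}$, inequality (8) gives $|\nu'|\le12a(1+4H)\le1$. From $\nu_0\le\nu$, $\nu_{t+1}\le\nu_tP$ and (6), we get
$$(1-a)\nu'\le\nu'P+a\nu,\qquad(1-a)\omega'\le\omega'P+a\omega.$$
The sum of these two inequalities is (6) for $(\nu',\omega')$, which proves the claim.

By Cauchy–Schwarz,
$$\Big(\sum_{t<S}w(v_t)\Big)^2\le\frac1a\sum_{t<S}(1-a)^{-t}w(v_t)^2.$$
Hence $\|G_Sw\|_{L^2(\nu)}^2\le a^{-2}\|w\|^2_{L^2(\nu')}\le a^{-2}\|w\|_{\mathcal M}^2$. $\square$

The next lemma replaces the maximum over $\mathcal M$ by a single inner product. Theorem 1 needs it for one matrix, and Theorem 2 needs it for a sequence.

**Lemma 3 (Choice of the Inner Product).** *Let $R_0,R_1,\dots$ be real $n\times n$ matrices with $\sum_t\|R_t\|_2<\infty$. Suppose that*
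$$\Big\|\sum_tR_tf_t\Big\|_{\mathcal M}\le K\|w\|_{\mathcal M}$$
*for every $w\ge0$ and every finitely supported sequence of real functions with $|f_t|\le w$. Then there is a weight $\mu$ such that $R(z)=\sum_tz^tR_t$ has norm at most $1.78K$ on complex $L^2(\mu)$ for all $|z|=1$.*

*Proof.* Fix $\nu\in\mathcal M$. Take finitely many pairs $(z_i,g_i)$, where $|z_i|=1$ and $g_i:[n]\to\mathbb C$. Put $w=(\sum_i|g_i|^2)^{1/2}$. The quadratic form
$$(\delta_t(x))_{t\le m,\,x\in[n]}\ \longmapsto\ \Big\|\sum_{t\le m}R_t(\delta_tw)\Big\|_{L^2(\nu)}^2$$
is positive semidefinite, and it is at most $K^2\|w\|_{\mathcal M}^2$ on signs. Apply (4) to the unit vectors $(z_i^tg_i(x)/w(x))_i$, viewed as real vectors. Use the zero vector where $w(x)=0$. Letting $m\to\infty$ gives
$$\sum_i\|R(z_i)g_i\|_{L^2(\nu)}^2\le2\kappa K^2\max_{\nu'\in\mathcal M}\sum_i\|g_i\|_{L^2(\nu')}^2.\tag{9}$$

For each pair $(z,g)$, consider the affine function
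$$\nu'\longmapsto2\kappa K^2\|g\|^2_{L^2(\nu')}-\|R(z)g\|^2_{L^2(\nu)}.$$
By (9), applied to rescaled $g_i$, every finite convex combination of these functions has a nonnegative maximum on $\mathcal M$. By the minimax theorem, any finitely many of them are nonnegative at a common point. By compactness, all of them are nonnegative at some $\nu^+\in\mathcal M$.

Now let $\nu^{(0)}=\pi$, $\nu^{(j+1)}=(\nu^{(j)})^+$ and $\mu=\sum_{j\ge0}2^{-j}\nu^{(j)}$. Then $\mu$ is a weight, and
$$\|R(z)g\|^2_{L^2(\mu)}\le2\kappa K^2\sum_j2^{-j}\|g\|^2_{L^2(\nu^{(j+1)})}\le4\kappa K^2\|g\|^2_{L^2(\mu)}.$$
Finally, $\sqrt{4\kappa}<1.78$. $\square$

*Proof that $r\le430h$.* Take $H=h$. For real $f$, let $g=Zf$ be the unique mean-zero solution of $(I-P)g=f-\pi f$. Let $m$ be a $\pi$-median of $g$. The sets $\{g>m\}$ and $\{g<m\}$ each have measure at most $1/2$.

Let $S$ be the exit time from whichever of these sets contains $v_0$, with $S=0$ if $g(v_0)=m$. Then $\mathbb P_\pi[S>t]\le2\beta^{t+1}\le2e^{-t/h}$. Optional stopping gives
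$$g(x)-m=\mathbb E_x\sum_{t<S}(f-\pi f)(v_t)+\mathbb E_x[g(v_S)-m].$$
The last term is zero or has the opposite sign to $g(x)-m$. Therefore $|g-m|\le G_S|f-\pi f|$. By Lemma 2 and two uses of (7),
$$\|Zf\|_{\mathcal M}\le2\|g-m\|_{\mathcal M}\le240h\,\|f\|_{\mathcal M}.$$
Apply Lemma 3 with $R_0=Z$ and $R_t=0$ for $t\ge1$. It gives a weight $\mu$ such that $Z$ has norm at most $430h$ on $L^2(\mu)$. Since $Z(I-P)g=g-\pi g$ for every $g$, this is (2). $\square$

For Theorem 2 the median would move with time. In Appendix B.3 we stop the walk instead when an independent copy overtakes it.

## 4 Convergence Rate of Co-occurrence Matrices

Theorem 1 applies directly to the sliding-window chain, even when $\lambda(Q)=1$. We only need to bound its escape time.

*Proof of Theorem 3.* Let $\sigma$ be the stationary distribution of $Q$. The walk is stationary in the first two steps.

**Step One.** Sets of windows that depend only on the first coordinate show that $h(Q)\ge h(P)$.

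For the upper bound, let $\sigma(B)\le1/2$ and $p=\mathbb P[X_1,\dots,X_k\in B]$. Put $b(x)=\mathbb P_x[X_0\in B]$ and $Y_i=1_B(X_i)-b(v_i)$. Since $\pi b\le1/2$,
$$p\le\mathbb P\Big[\sum_{i\le k}(b(v_i)-\pi b)\ge\frac k4\Big]+\mathbb P\Big[\sum_{i\le k}Y_i\ge\frac k4\Big].$$
The first term is at most $2e^{-k/(16t_{\rm sc}(P))}$.

Along each residue class modulo $T$, the $Y_i$ are martingale differences whose conditional ranges have length at most $1$. Hoeffding's lemma and Hölder's inequality give $\mathbb Ee^{\theta\sum_iY_i}\le e^{T\theta^2k/8}$. So the second term is at most $e^{-k/(8T)}$.

Thus $p\le3e^{-k/t}$ with $t=16t_{\rm sc}(P)+8T$. Since also $p\le1/2$, we get $p^3\le e^{-k/t}$ and $h(Q)\le1+3t$. By Theorem 1, both $h(Q)$ and $t_{\rm mat}(Q)$ are $O(h(P)+T)$.

**Step Two.** Let $k=L-T$ and $t'=t_{\rm sc}(Q)$. Let $\hat\sigma$ be the empirical distribution of the $k$ windows, so that
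$$\mathbf C-\mathbb{AE}[\mathbf C]=\sum_X(\hat\sigma-\sigma)_X\,\Gamma(X),\qquad\|\Gamma(X)\|_F\le1.$$
For signs $\delta_X$, put $\Delta=\sum_X(\hat\sigma-\sigma)_X\delta_X$. The function $(\delta-\sigma\delta)/2$ is admissible, so $\mathbb P[\Delta^2\ge y]\le4e^{-yk/(4t')}$.

Let $\mathcal A=\{\|\mathbf C-\mathbb{AE}[\mathbf C]\|_F\ge\epsilon\}$, and suppose that it has probability $p>0$. Integrating the tail gives
$$\mathbb E[\Delta^2\mid\mathcal A]\le\frac{4t'}k\log\frac{4e}p.$$
The left side is a positive semidefinite form in $\delta$. Applying (4) to the vectors $\Gamma(X)$ yields $\epsilon^2\le(8\kappa t'/k)\log(4e/p)$. Hence $p\le4e\exp(-\epsilon^2k/(8\kappa t'))$.

**Step Three.** For a walk started from $\phi$, apply (3) and note that $\sqrt{4e}<4$. $\square$

Step Two used only a scalar tail bound and no Markov property. Theorem 4, proved in Appendix A, shows that no such general argument exists for functions bounded in the $2$-norm.

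## 5 Examples

**Known Parameters.** The choice $\mu=\pi$ gives $r\le1/(1-\lambda)$. The scalar bounds of [4] and [16] give $h=O(\tau)$ and $h=O(1/\gamma_{\rm ps})$, where $\gamma_{\rm ps}$ is the pseudo-spectral gap. So Theorem 1 is never worse than a bound in these parameters, apart from constants.

**Winning Streak with a Guaranteed Run.** Take states $1,\dots,2m$ with $m\ge4$. From $j\le m$, move to $j+1$ with probability $1/3$ and to $1$ otherwise. From $m<j<2m$, move to $j+1$. From $2m$, move to $1$.

Here $\pi_j=\pi_13^{-\min(j-1,m)}\le3^{-(j-1)/2}$ and $\pi_1>1/2$. So every set of measure at most $1/2$ omits state $1$. Staying in it for $k$ steps forces $v_k\ge k+1$, which has probability at most $2.4\cdot3^{-k/2}$. The probability of staying is also at most $1/2$, so its cube is at most $3^{-k/2}$. Hence $\beta\le3^{-1/6}$ and $h\le6$. From a stationary start, this chain samples matrices as well as independent draws do, up to a constant.

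In contrast, for $t\le m-2$ the matrix $P^t$ translates the signed measure $e_{m+1}-e_{m+2}$ without changing its $\pi$-norm. Thus $\lambda(P^t)=1$, and both $\tau$ and $1/\gamma_{\rm ps}$ are $\Omega(m)$. Now test (2) on one full period of a sine wave supported on $\{m+1,\dots,2m\}$ and vanishing at both ends. This shows that $\mu=\pi$ requires $r=\Omega(m)$. The reweighting is therefore necessary.

**Lazy Directed Cycle.** On $\mathbb Z_n$, move from $x$ to $x$ or $x+1$ with equal probability. Every state is hit in expected time at most $2n$, so $h=O(n)$, whereas $\tau=\Theta(n^2)$. For fixed $T$, constant confidence and a stationary start, Theorem 3 needs $O(n/\epsilon^2)$ steps. The bound of [18] needs $O(n^2\log n/\epsilon^2)$.

With constant probability, the walk stays within $n/10$ of the moving point $j/2$ for $\Omega(n^2)$ steps. Cosine waves centered at that point show that the constant $s$ of Theorem 2 is $\Omega(n^2)$. So the two theorems concern different parameters.

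## 6 Conclusion and Future Work

For finite Markov chains, the hitting property, the scalar Chernoff bound, the matrix Chernoff bound and a reweighted spectral gap are quantitatively equivalent. Several questions remain.

- What is the largest possible ratio $t_{\rm mat}/t_{\rm sc}$? We have not optimized the constants.
- Is there a version of Theorem 2 with $\|\sum_jA_j^2\|_2$ in place of $\sum_jb_j^2$, when $f_j(x)^2\preceq A_j^2$?
- Which conditions on the emission probabilities restore the transfer principle for hidden Markov models?

# Supplementary Material

## A Hidden Markov Models

*Proof of Theorem 4.* Given $u\in\{\pm1\}^d$, an observation $y=(E,w)$ consists of a uniformly random matching $E$ with $d/4$ edges on $[d]$, together with the signs $w_{ij}=u_iu_j$ for $\{i,j\}\in E$. If $u$ is uniform, then so is $y$.

We use [7, Theorem 1] with matching density $1/4$. It states that if $u$ is uniform on a set of density at least $2^{-b}$, where $b\ge1$, then the law of $y$ is within $\ell_1$-distance $C_1b/\sqrt d$ of uniform. Here $C_1$ is universal.

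Let $f$ have mean zero and values in $[-1,1]$, and put $\bar f(u)=\mathbb E[f(y)\mid u]$. Applying the cited theorem to the sets $\{\pm\bar f\ge x\}$ shows that each has density at most $2\cdot2^{-x\sqrt d/C_1}$. So $\bar f(u)$ is centered and subexponential. For a universal $c>0$, it follows that
$$\mathbb Ee^{\eta\bar f(u)}\le\exp\Big(\frac{\eta^2}{4c^2d}\Big)\qquad\text{whenever }|\eta|\le2c\sqrt d.\tag{10}$$

Put $m=\lfloor c\sqrt d\rfloor$. The hidden state is a pair $(u,i)$ with a counter $i\in[2m]$. If $i>1$, the next state is $(u,i-1)$. If $i=1$, the next state is uniform among all pairs. This chain is regular. Under its stationary law, $u$ is uniform and independent of the counter, and the counter equals $i$ with probability proportional to $2m+1-i$.

**Part 1.** Condition on the counter process. It divides $1,\dots,k$ into at most $k$ blocks, each of length at most $2m$, with independent uniform values of $u$. Let $0\le\theta\le1$. By Hölder's inequality and (10), each block satisfies
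$$\mathbb E\exp\Big(\theta\sum_{j\in\text{block}}\bar f_j(u)\Big)\le e^{\theta^2}.$$
Hoeffding's lemma gives $\mathbb E[e^{\theta f_j(y_j)}\mid u]\le e^{\theta\bar f_j(u)+\theta^2/2}$. Therefore $\mathbb Ee^{\theta\sum_jf_j(y_j)}\le e^{3\theta^2k/2}$. Apply Markov's inequality with $\theta=\epsilon/3$.

**Part 2.** Let
$$F(E,w)=\sum_{\{i,j\}\in E}w_{ij}(e_ie_j^\top+e_je_i^\top).$$
This function has mean zero and norm $1$. Every observation emitted from $u$ satisfies $u^\top F(y)u=d/2=\|u\|_2^2/2$. The initial counter is at least $m$ with probability
$$\frac{(m+1)(m+2)}{2m(2m+1)}\ge\frac14.$$
In that case the first $m$ observations share the same $u$, so their average under $F$ has an eigenvalue of at least $1/2$. $\square$

## B Matrix Chernoff Bounds from a Reweighted Inner Product

### B.1 Preliminaries

Let $f$ be admissible, $0\le\theta\le1/20$ and $|\zeta|=1$. Define a linear map on $d\times d$ matrices by
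$$M(x)Y=A(x)YA(x)^*,\qquad A(x)=e^{\theta\zeta f(x)/2}.$$
Then $\operatorname{Tr}[M(v_1)\cdots M(v_k)I_d]=\|A(v_1)\cdots A(v_k)\|_F^2$, which is the integrand in (5).

We have $M(x)=e^{\theta\mathcal L(x)}$, where $\mathcal L(x)Y=(\zeta f(x)Y+\bar\zeta Yf(x))/2$. The map $\mathcal L$ has $\pi$-mean zero, and its operator norm for the Frobenius norm is at most $1$. Hence $D=I-M^{-1}$ satisfies
$$\|D(x)\|\le e^\theta-1\le1.1\theta,\qquad\|\pi D\|\le e^\theta-1-\theta\le\theta^2.\tag{11}$$
Below, $\|\cdot\|_\mu$ abbreviates the $L^2(\mu)$ norm of a matrix-valued function. For a weight $\mu$, we have $\pi|g|\le\|g\|_\mu$. A constant function $Y$ has $\|Y\|_\mu\le\sqrt2\,|Y|$.

### B.2 Proof that $t_{\rm mat}\le800r$

Fix a weight satisfying (2). Let $0<\theta\le1/(20r)$ and $\eta_0=20r\theta^2$, so that $\eta_0\le\theta$. Define
$$u_0=I_d,\qquad u_{j+1}(x)=M(x)(Pu_j)(x),\qquad a_j=\operatorname{Tr}\pi u_j.$$
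By the Markov property, $a_j=\mathbb E_\pi\|A(v_1)\cdots A(v_j)\|_F^2$.

**Claim 1.** *For every $\zeta$, we have $\sum_ja_j(1-\eta_0)^j\le2d/\eta_0$.*

*Proof.* Let $\varrho$ be the radius of convergence of $\sum_ja_jz^j$. Since $a_j\le de^{\theta j}$, we have $\varrho>1-2\theta$. Each $u_j(x)$ is positive semidefinite, so $|u_j(x)|\le a_j/\pi_x$. Thus $U=\sum_jz^ju_j$ converges for $0\le z<\varrho$.

Take $z=1-\eta<\varrho$ with $\eta_0\le\eta\le2\theta$. The identity $U=I_d+zMPU$ can be written as
$$z(I-P)U+\eta U=DU+M^{-1}I_d.\tag{12}$$
Put $\bar U=\pi U$ and $V=U-\bar U$. Note that $|M^{-1}I_d|\le1.06\sqrt d$. Combining (2), (11) and (12),
$$z\|V\|_\mu\le r\Big[3.1\theta\big(\|V\|_\mu+\sqrt2\,|\bar U|\big)+1.5\sqrt d\Big].$$
Since $z\ge0.9$ and $3.1r\theta\le0.155$, this gives
$$\|V\|_\mu\le6r\theta|\bar U|+2.1r\sqrt d.$$
Next, take the $\pi$-mean of (12). The first term vanishes, so
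$$\eta|\bar U|\le\theta^2|\bar U|+1.1\theta\|V\|_\mu+1.06\sqrt d\le7.6r\theta^2|\bar U|+1.2\sqrt d.$$
As $7.6r\theta^2\le0.38\eta$, we conclude that $\eta|\bar U|\le2\sqrt d$. Therefore
$$\sum_ja_jz^j=\operatorname{Tr}\bar U\le2d/\eta_0.$$

The series is a rational function with nonnegative Taylor coefficients. If $\varrho$ is finite, the series is therefore unbounded as $z\uparrow\varrho$. The bound just proved rules out $\varrho\le1-\eta_0$, so we may take $z=1-\eta_0$. $\square$

Let $\Lambda_j=\lambda_{\max}(\sum_{i=1}^jf(v_i))$. For $0\le j\le k$, pad the first $j$ summands with zero matrices and apply (5). This gives $\mathbb E_\pi e^{\kappa\theta\Lambda_j}\le\int a_j\,d\xi$, with the same $\xi$ for all such $j$.

By subadditivity of $\lambda_{\max}$, convexity and stationarity,
$$\mathbb E_\pi e^{\kappa\theta\Lambda_k/2}\le\tfrac12\big(\mathbb E_\pi e^{\kappa\theta\Lambda_j}+\mathbb E_\pi e^{\kappa\theta\Lambda_{k-j}}\big).$$
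Average over $j=0,\dots,k$ and use Claim 1:
$$\mathbb E_\pi e^{\kappa\theta\Lambda_k/2}\le\frac{2d}{k\eta_0}(1-\eta_0)^{-k}\le\frac{2d}{k\eta_0}e^{21r\theta^2k}.$$

Choose $\theta=\epsilon/(100r)$, so that $\eta_0=\epsilon^2/(500r)$. If $k\eta_0\ge1$, Markov's inequality gives
$$\mathbb P_\pi[\Lambda_k\ge\epsilon k]\le2d\exp\Big(-\Big(\frac\kappa{200}-\frac{21}{10^4}\Big)\frac{\epsilon^2k}r\Big)\le2d\,e^{-\epsilon^2k/(800r)}.$$
If $k\eta_0<1$, the last expression exceeds $2e^{-5/8}>1$, and the bound is trivial. This completes the proof of Theorem 1. $\square$

### B.3 Proof of Theorem 2

**Claim 2.** *Put $q=2500s$. There is a weight $\mu$ such that $\|g\|_\mu\le q\|(I-zP)g\|_\mu$ for all $|z|=1$ and all mean-zero $g$.*

*Proof.* We have $h\le3t_{\rm sc}\le3s$, so we may construct $\mathcal M$ with $H=9s$. Put $R_t=P^t-\mathbf 1\pi$. These matrices decay geometrically because $P$ is regular.

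Let $(f_t)$ be a finitely supported sequence of real functions with $|f_t|\le w$. Define $g_t=\sum_{j\ge0}R_jf_{t+j}$. Then
$$\pi g_t=0,\qquad g_t=f_t-\pi f_t+Pg_{t+1}.$$
Let $(v'_t)$ be an independent stationary walk, and let $S$ be the first $t\ge0$ with $g_t(v_t)\le g_t(v'_t)$. This time is bounded, because $g_t$ is eventually zero.

To bound its tail, set
$$\psi_t(x,x')=\operatorname{sign}\big(g_t(x)-g_t(x')\big),\qquad\bar\psi_t(x')=\sum_x\pi_x\psi_t(x,x').$$
By antisymmetry, $\bar\psi_t$ has mean zero. If $S\ge k$, then $\sum_{t<k}\psi_t(v_t,v'_t)=k$. So at least one of the sums
$$\sum_{t<k}\bar\psi_t(v'_t),\qquad\sum_{t<k}\frac{\psi_t(v_t,v'_t)-\bar\psi_t(v'_t)}2$$
is at least $k/3$. The hypothesis of the theorem applies to the first sum directly, and to the second after conditioning on $v'$. Hence $\mathbb P_\pi[S\ge k]\le4e^{-k/H}$.

The process
$$g_t(v_t)-g_t(v'_t)+\sum_{j<t}\big(f_j(v_j)-f_j(v'_j)\big)$$
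is a martingale with mean $g_0(x)$ when $v_0=x$. Optional stopping and Cauchy–Schwarz give
$$g_0(x)\le\mathbb E_x\sum_{t<S}\big(w(v_t)+w(v'_t)\big)\le G_Sw(x)+\|w\|_{L^2(\pi)}\sum_{t\ge0}\mathbb P_x[S>t]^{1/2}.$$
By (8), the function $x\mapsto\mathbb P_x[S>t]^{1/2}$ has $\mathcal M$-norm at most $\sqrt{12}\,e^{-t/(4H)}$. These norms sum to at most $18H$. Together with Lemma 2, this gives $\|\max(g_0,0)\|_{\mathcal M}\le78H\|w\|_{\mathcal M}$.

The same argument applies to $(-f_t)$. So the hypothesis of Lemma 3 holds with $K=156H$, and $1.78K\le q$. The claim follows because $R(z)(I-zP)g=g$ for mean-zero $g$. $\square$

Claim 2 extends entrywise to matrices. By Plancherel's theorem, every square-summable sequence $(V_j)_{j\in\mathbb Z}$ of mean-zero matrix-valued functions satisfies
$$\sum_j\|V_j\|_\mu^2\le q^2\sum_j\|V_j-PV_{j+1}\|_\mu^2.\tag{13}$$

**Recursive Analysis.** Now let $f_j$ be the matrix-valued functions in the theorem. Fix $\theta>0$ and put $\theta_j=\theta b_j$. Assume first that $\theta_j\le1/(160q)$ for all $j$.

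Define $A_j,M_j,D_j$ as in B.1, from $f_j/b_j$ and $\theta_j$. If $b_j=0$ or $j\notin[k]$, take $\theta_j=0$ and $M_j=I$. Put $\eta_j=26q\theta_j^2$, so that $\eta_j\le\theta_j$. Set
$$u_j=I_d\quad(j>k),\qquad u_j=e^{-\eta_j}M_jPu_{j+1}\quad(j\le k).$$
Then, for every integer $j$,
$$Pu_{j+1}=e^{\eta_j}(I-D_j)u_j.\tag{14}$$
Write $\bar u_j=\pi u_j$ and $V_j=u_j-\bar u_j$, and put
$$W^2=\sum_j\|V_j\|_\mu^2,\qquad J^2=\sum_j\theta_j^2|\bar u_j|^2.$$
Here $W$ is finite, because $V_j=0$ for $j>k$ and $V_j$ decays geometrically as $j\to-\infty$.

By (14), we have $|u_j-Pu_{j+1}|\le3\theta_j|u_j|$ pointwise. Subtracting the $\pi$-mean multiplies the $L^2(\mu)$ norm by at most $1+\sqrt2$. Hence
$$\|V_j-PV_{j+1}\|_\mu\le8\theta_j\big(\|V_j\|_\mu+\sqrt2\,|\bar u_j|\big).$$
Then (13) gives $W\le W/20+8\sqrt2\,qJ$, and so $W\le12qJ$.

Taking the $\pi$-mean of (14) and using (11),
$$|\bar u_{j+1}|\ge(1+\eta_j-2\theta_j^2)|\bar u_j|-2\theta_j\|V_j\|_\mu.$$
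Apply $y^2-x^2\ge2x(y-x)$ with $x=|\bar u_j|$ and $y=|\bar u_{j+1}|$, and sum over $j\in[k]$. By Cauchy–Schwarz,
$$d-|\bar u_1|^2\ge(52q-4)J^2-4JW\ge(4q-4)J^2\ge0.$$
Consequently $\operatorname{Tr}\bar u_1\le d$, and
$$\mathbb E_\pi\|A_1(v_1)\cdots A_k(v_k)\|_F^2=e^{\sum_j\eta_j}\operatorname{Tr}\bar u_1\le d\exp\Big(26q\theta^2\sum_jb_j^2\Big).$$

For general $\theta$, replace $f_j$ and $b_j$ by zero whenever $\theta b_j>1/(160q)$. Each replacement changes $\kappa\theta\lambda_{\max}(\sum_jf_j(v_j))$ by at most $\theta b_j\le160q\theta^2b_j^2$. By (5), it follows that for every $\theta>0$,
$$\mathbb E_\pi\exp\Big(\kappa\theta\lambda_{\max}\Big(\sum_jf_j(v_j)\Big)\Big)\le d\exp\Big(160q\theta^2\sum_jb_j^2\Big).$$
Markov's inequality with $\theta=\kappa y/(320q\sum_jb_j^2)$ bounds the probability in Theorem 2 by
$$d\exp\Big(-\frac{\kappa^2y^2}{640q\sum_jb_j^2}\Big).$$
Since $q=2500s$, this proves the theorem. $\square$
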